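# Partial Data Extraction via Noisy Histogram Queries: A Short Proof of the Fundamental Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data set of $n$ items is to be reconstructed within Hamming distance $k_n$ from histogram queries whose responses are perturbed by at most $\delta_n$. Chen and Wang showed that the optimal query complexity $T_n^*$ jumps from $\Theta(n/\log n)$ to superpolynomial near $\delta_n\approx\sqrt{k_n}$. We give a short, self-contained proof of their theorem. For achievability, one binomial estimate shows that random queries miss a given difference of weight $t$ with probability at most $e^{-3\sqrt{nt}}$, while there are at most $e^{2\sqrt{nt}}$ such differences. The union bound therefore needs no cutoff and no division into regimes. For impossibility, a single vector of random signs gives $T_n^*\ge\frac12\exp(2\delta_n^2/(k_n+1))$ and replaces the original combinatorial analysis.**

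## I. Introduction

A histogram query names a subset of the items in a data set and asks how many of them fall in each category. A curator concerned with privacy may perturb the answers, and an analyst may be content to recover most of the items. Chen and Wang [1] determined how the minimum number $T_n^*$ of non-adaptive queries depends on the noise level $\delta_n$ and the tolerance $k_n$. Under side conditions stated in Section III-C, their theorem has two parts:

1) If $\delta_n=O(\sqrt{k_n})$, then $T_n^*=\Theta(n/\log n)$, and uniformly random queries attain this order.
2) If $\delta_n=\Omega(k_n^{(1+\beta)/2})$ for some $\beta>0$, then $T_n^*$ grows faster than every polynomial in $n$.

The achievability proof in [1] cuts a union bound in two, applies a different binomial estimate to each piece, and tunes the cutoff separately in two regimes of $k_n$. The impossibility proof counts the pairs of data sets that one query separates, shows that queries of size $n/2$ separate the most, and estimates the resulting double sum.

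In this paper, we shorten both arguments. For achievability, we bound the *odds* that a random query misses a difference, instead of the probability. The central binomial coefficient cancels, so neither Stirling's nor Wallis's formula is needed. The resulting bound is useful at every Hamming distance, and Bernoulli's inequality then handles all terms of the union bound at once. For impossibility, we fix $k_n+1$ items and randomize only the signs of the difference. No extremal query has to be identified, and nothing has to be counted.

*Related Works:* The closest work after [1] is that of Li and Wang [2]. For $k_n$ and $\delta_n$ that are powers of $n$, they determine the coefficient of $n/\log n$ within a factor of four. Their constants are much better than ours, and their probabilistic proof divides the pairs of data sets into three cases. They also give explicit constructions. The basic one takes an optimal noiseless scheme as input and excludes the boundary $\delta_n=\Theta(\sqrt{k_n})$. For Gaussian noise and sparse data, Li *et al.* [3] obtain a bound with a signal-to-noise logarithm similar to that in (3) below, again by splitting a union bound.

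Several of our ingredients are classical. Random queries with a union bound over differences, and the counting converse, go back to Erdős and Rényi [4]. Our packing bound is the argument of [1] in streamlined form. Comparing consecutive binomial coefficients is standard and is also used in [1]. The view of reconstruction as a discrepancy problem appears in Muthukrishnan and Nikolov [5], following Dinur and Nissim [6], and our impossibility proof is the textbook random-coloring bound for discrepancy [7] applied to $k_n+1$ columns. Our contributions are the treatment of achievability without a cutoff and the observation that random coloring gives the whole impossibility theorem.

*Notations:* Logarithms are natural. The weight $\|\boldsymbol z\|_0$ is the number of nonzero entries of $\boldsymbol z$. We drop the subscript $n$ in non-asymptotic statements.

## II. Problem Formulation

We use the model of [1] with a binary alphabet. Larger alphabets are treated in Section VI.

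### A. Data Set, Queries, and Responses

A data set is a vector $\boldsymbol x\in\{0,1\}^n$. A list of $T$ queries is a matrix $\mathbf Q\in\{0,1\}^{T\times n}$ with rows $\boldsymbol q_1^\intercal,\dots,\boldsymbol q_T^\intercal$. The analyst sees $\mathbf Q\boldsymbol x$ with each entry perturbed by at most $\delta\ge0$. A query can thus confuse two data sets when its two exact answers differ by an integer in $[-2\delta,2\delta]$. The number of such integers is
$$w\triangleq2\lfloor2\delta\rfloor+1,\qquad\text{so that}\qquad w\le4\delta+1<w+2 .$$

### B. Criteria of Data Extraction

The tolerance $k$ is an integer with $0\le k<n$. The differences of two data sets are exactly the vectors in $\{0,\pm1\}^n$, so the criterion of [1] takes the following form.

*Definition 2.1 (Recoverability):* The matrix $\mathbf Q$ is *recoverable* if
$$\|\mathbf Q\boldsymbol z\|_\infty>2\delta\quad\text{for all }\boldsymbol z\in\{0,\pm1\}^n\text{ with }\|\boldsymbol z\|_0>k.\tag{1}$$

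*Definition 2.2 (Optimal Query Complexity):* $T^*=T_n^*(k,\delta)$ is the least number of rows of a recoverable matrix, or $\infty$ if there is none.

*Remark 2.1:* Every achievability statement requires the feasibility condition
$$w\le k+1.\tag{2}$$
Indeed, if (2) fails, then $2\delta\ge\lceil(k+1)/2\rceil$. A vector of weight $k+1$ whose signs are split as evenly as possible then violates (1) for every $\mathbf Q$. Condition (2) is left implicit in [1]. It holds automatically for large $n$ if $k_n\to\infty$ and $\delta_n=O(\sqrt{k_n})$.

## III. Main Results

### A. Achievability

*Theorem 3.1 (Randomized Querying):* Assume (2). Let $A\ge2$ satisfy $w\le A\sqrt{k+1}$, and put $c=4^{-16A^2}$. If $\mathbf Q$ has i.i.d. $\mathrm{Ber}(\frac12)$ entries and
$$T\ge\frac{3n}{c\,\log(1+\sqrt n/w)},\tag{3}$$
then $\mathbf Q$ fails to be recoverable with probability at most $ne^{-\sqrt n}<1$.

The proof is in Section IV. This probability covers all data sets simultaneously, so it also bounds the failure probability of [1], which is defined for one data set at a time.

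### B. Lower Bounds on Query Complexity

The next two theorems are proved in Section V.

*Theorem 3.2 (Packing Bound):* If $k\le(1-\epsilon)n/2$ with $\epsilon>0$, then
$$T^*\ge\frac{\epsilon^2n}{2\log(1+2n/w)}.\tag{4}$$

*Theorem 3.3 (Random-Sign Bound):* For all $k$ and $\delta$,
$$T^*\ge\frac12\exp\left(\frac{2\delta^2}{k+1}\right).\tag{5}$$

### C. Fundamental Limit

The main theorem of [1] follows by substitution.

*Corollary 3.1 (Chen and Wang [1, Theorem 3.1, Corollary 3.1, Theorem 3.4]):*

1) Assume (2), $\delta_n=O(\sqrt{k_n})$, and $\delta_n=O(n^{1/2-\gamma})$ for some $\gamma\in(0,\frac12)$. Then $O(n/\log n)$ uniformly random queries form a recoverable matrix with probability tending to one. If also $k_n\le(1-\epsilon)n/2$ for a fixed $\epsilon>0$, then $T_n^*=\Theta(n/\log n)$.
2) If $k_n=\Omega(n^\alpha)$ and $\delta_n=\Omega(k_n^{(1+\beta)/2})$ for some $\alpha,\beta>0$, then $T_n^*\ge\exp(\Omega(n^{\alpha\beta}))$. In particular, $T_n^*=\omega(n^p)$ for every $p$.

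*Proof.* In part 1, $A$ can be taken constant and $\sqrt n/w=\Omega(n^\gamma)$, so the right side of (3) is $O(n/\log n)$. The matching lower bound is (4), since $w\ge1$. In part 2, the exponent in (5) is $\Omega(k_n^\beta)=\Omega(n^{\alpha\beta})$. ∎

*Remark 3.1:* Part 1 contains both regimes of [1]. The first has $\delta_n=O(\sqrt{k_n})$ with $k_n=O(n^\alpha)$ for some $\alpha<1$. The second has $\delta_n=O(k_n^{(1-\beta)/2})$ with $\beta>0$ and $k_n=n^{1-o(1)}$. Each implies our two conditions on $\delta_n$. The restriction $k_n\le(1-\epsilon)n/2$ is the one under which [1] proves its converse.

## IV. Achievability via Randomized Querying

We need one estimate on the binomial distribution.

*Lemma 4.1:* Let $A\ge2$, $c=4^{-16A^2}$, and $B\sim\mathrm{Binomial}(t,\frac12)$. If $I$ is a set of $w$ integers with $1\le w\le\min\{t,A\sqrt t\}$, then
$$\mathbb P(B\in I)\le\left(1+c\sqrt t/w\right)^{-1}.$$

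*Proof.* Write $b_j=\mathbb P(B=j)$, and let $b=b_{\lceil t/2\rceil}$ be the largest of these numbers. Since $\mathbb P(B\in I)\le wb$, it suffices to show that
$$\mathbb P(B\notin I)\ge c\sqrt t\,b.\tag{6}$$
The set $I$ misses one of $0,\dots,t$, so $\mathbb P(B\notin I)\ge2^{-t}\ge4^{-t}\sqrt t$. This gives (6) for $t\le16A^2$.

For larger $t$ we have $A\sqrt t\le t/4$. Hence, whenever $t/2\le j<j+1\le t/2+A\sqrt t$,
$$\frac{b_j}{b_{j+1}}=1+\frac{2j+1-t}{t-j}\le1+\frac{2A\sqrt t}{t/4}\le e^{8A/\sqrt t}.$$
Multiplying at most $A\sqrt t$ such ratios and using $b_j=b_{t-j}$, we get $b_j\ge e^{-8A^2}b\ge cb$ for every integer $j$ within $A\sqrt t$ of $t/2$. At least $2A\sqrt t-1-w\ge\sqrt t$ of these integers lie outside $I$, which gives (6). ∎

*Proof of Theorem 3.1.* Fix $\boldsymbol z\in\{0,\pm1\}^n$ of weight $t>k$. Then $w\le\min\{t,A\sqrt t\}$. The entries of $\mathbf Q\boldsymbol z$ are independent, and each becomes $\mathrm{Binomial}(t,\frac12)$ after adding the number of $-1$'s in $\boldsymbol z$. Therefore
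$$\mathbb P\left(\|\mathbf Q\boldsymbol z\|_\infty\le2\delta\right)\le\left(1+\frac{c\sqrt t}{w}\right)^{-T}\le\left(1+\frac{\sqrt n}{w}\right)^{-cT\sqrt{t/n}}\le e^{-3\sqrt{nt}}.$$
The first step is Lemma 4.1. The second is Bernoulli's inequality $(1+u)^\theta\le1+\theta u$ with $\theta=c\sqrt{t/n}\in[0,1]$. The third is (3).

Since $eu\le e^u$, the number of vectors of weight $t$ is
$$2^t\binom nt\le\left(\frac{2en}{t}\right)^t\le\left(e\sqrt{n/t}\right)^{2t}\le e^{2\sqrt{nt}}.$$
By the union bound, (1) fails with probability at most
$$\sum_{t=k+1}^ne^{-\sqrt{nt}}\le ne^{-\sqrt n}\le4e^{-2}<1.\qquad∎$$

## V. Proofs of the Lower Bounds

Let $\mathbf Q$ be a recoverable matrix with $T$ rows. Both proofs use the Chernoff bound: if $S$ is a sum of at most $m$ independent uniform signs, then
$$\mathbb P(S\ge a)\le e^{-a^2/(2m)}\qquad(a\ge0).\tag{7}$$
This is Markov's inequality applied to $e^{\lambda S}$ with $\lambda=a/m$, using $\cosh\lambda\le e^{\lambda^2/2}$.

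*Proof of Theorem 3.2.* Give each data set the label $Y(\boldsymbol x)=\lfloor2\mathbf Q\boldsymbol x/w\rfloor$, rounded entrywise. If two data sets share a label, their exact answers differ by integers of magnitude less than $w/2$, hence at most $2\delta$. By (1), the two data sets are within distance $k$. For uniform $\boldsymbol X\in\{0,1\}^n$ and fixed $\boldsymbol x$, the quantity $n-2\|\boldsymbol X-\boldsymbol x\|_0$ is a sum of $n$ independent uniform signs, so (7) gives
$$\mathbb P\big(Y(\boldsymbol X)=Y(\boldsymbol x)\big)\le\mathbb P\big(\|\boldsymbol X-\boldsymbol x\|_0\le k\big)\le e^{-\epsilon^2n/2}.\tag{8}$$
There are at most $(1+2n/w)^T$ labels, and their probabilities sum to one. This proves (4). ∎

*Proof of Theorem 3.3.* Let $\boldsymbol z$ have independent uniform signs in its first $k+1$ entries and zeros elsewhere. Each $\boldsymbol q_i^\intercal\boldsymbol z$ is a sum of at most $k+1$ of these signs. By (1), the union bound, and (7),
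$$1=\mathbb P\left(\|\mathbf Q\boldsymbol z\|_\infty>2\delta\right)\le2T\exp\left(-\frac{2\delta^2}{k+1}\right).\qquad∎$$

The proof of the main theorem is now complete.

*Remark 5.1:* The double-sum bound [1, Theorem 3.3] serves there as a step toward impossibility, and we bypass it. The general packing bound [1, Theorem 3.2], whose denominator is $\log\rho$ with $\rho=(n+1)/(4\delta+1)$, follows from (4). Indeed, if $T^*$ is finite and $k\le n/2$, then (2) gives $\rho\ge3/2$ for $n\ge14$, and so $\log(1+2n/w)\le\log(1+6\rho)=O(\log\rho)$.

## VI. Extension

We end with three further consequences. None is needed for Corollary 3.1.

*Larger alphabets.* With $d\ge2$ categories, a data set is an $n\times d$ indicator matrix, and each of the $d$ counts in a response is perturbed by at most $\delta$. We reduce to columns, as in [1]. Two data sets that differ in more than $k$ items differ in more than $2k/d$ entries of some column. Conversely, restricting the data to two categories gives the binary problem. The optimal query complexity $T_{n,d}^*$ therefore satisfies
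$$T_n^*(k,\delta)\le T_{n,d}^*(k,\delta)\le T_n^*(\lfloor2k/d\rfloor,\delta).$$
Thus Corollary 3.1 holds for every fixed $d$, with $\lfloor2k/d\rfloor$ in place of $k$ in (2).

*The whole range $\delta_n=O(\sqrt{k_n})$.* Assume (2), $\delta_n=O(\sqrt{k_n})$, and $k_n\le(1-\epsilon)n/2$ for a fixed $\epsilon>0$. Then Theorem 3.1 is tight:
$$T_n^*=\Theta\left(\frac{n}{\log(1+\sqrt n/w)}\right).\tag{9}$$
For the lower bound, replace the count of labels in Section V by their entropy, as in the partial coloring method [7]. Put $s=\sqrt n/w$. The variable $U_i=2\boldsymbol q_i^\intercal\boldsymbol X/w$ has variance at most $s^2$. Hence $Y_i=\lfloor U_i\rfloor$ and $m_i=\lfloor\mathbb EU_i\rfloor$ satisfy $\mathbb E|Y_i-m_i|\le s+1$. Gibbs' inequality, applied against the distribution on $\mathbb Z$ proportional to $e^{-|j-m_i|/(s+1)}$, gives
$$H(Y_i)\le1+\log\sum_{j\in\mathbb Z}e^{-|j|/(s+1)}\le1+\log(3+2s).$$
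By (8) and subadditivity,
$$\epsilon^2n/2\le H(Y)\le T\big(1+\log(3+2s)\big).$$
Since $s\ge1/A$ with $A$ constant, the last factor is $O(\log(1+s))$, which proves (9).

For example, $k_n=\lfloor n/4\rfloor$ and $\delta_n=\sqrt n$ give $T_n^*=\Theta(n)$. So the condition $\delta_n=O(n^{1/2-\gamma})$ cannot be dropped from Corollary 3.1. It is implied by the formal hypotheses of [1], although the abstract of [1] omits it.

*The threshold for polynomial query complexity.* Assume only (2), and take $A=\max\{2,w/\sqrt{k+1}\}$ in Theorem 3.1. Since $w\le n$, we have $\log(1+\sqrt n/w)\ge1/(2\sqrt n)$. Together with (5), this gives
$$\tfrac12e^{2\delta^2/(k+1)}\le T^*\le n^{3/2}e^{O(1+\delta^2/(k+1))}.$$
Hence, under (2), $T_n^*$ is polynomially bounded if and only if $\delta_n=O\big(\sqrt{(k_n+1)\log n}\big)$. For $k_n$ proportional to $n$, the corresponding trade-off between noise and number of queries is known from discrepancy theory [5], [7].
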